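# Sequential Search for a Low Arm: From Aggregated Evidence to a Single Witness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential test can conclude that some arm of a bandit has a mean below a threshold by aggregating weak evidence from many arms, without learning which arm is responsible. We prove that under adaptive sampling this saves at most a small constant factor, in every statistical model. Any test certified by a nonnegative supermartingale can be turned into a search that names such an arm with the same confidence. On every instance where the test is powerful, the search uses at most $C$ times as many samples on average. The factor does not depend on the model or on the number of arms: for $\delta$-correct tests it is below $9$ at $\delta=0.05$ and tends to $4$ as $\delta\to0$. For simple null hypotheses this covers all tests. For composite nulls in dominated models, we determine the worst-case sample complexity of both tasks, over all procedures and at every confidence level, up to universal constants. A two-arm example shows that the instance-by-instance comparison does not extend to arbitrary tests of composite nulls.

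## 1 Introduction

Two questions can be asked about distributions with unknown means $\mu_1,\dots,\mu_K$, called arms, and a threshold $\gamma$. The *testing* question is whether $\min_a\mu_a<\gamma$. The *search* question asks for an arm with $\mu_a<\gamma$. In quality control, the first tells us that a batch contains a faulty machine and the second tells us which one to repair. At the root of a game tree, the first tells us that a winning move exists and the second tells us what to play.

Testing looks easier, because a test can add up evidence from many arms, none of which is conclusive alone. Kaufmann, Koolen and Garivier [15] built their Aggregate stopping rule on this idea and observed that it stops earlier than a rule treating the arms separately. They left open the description of optimal behavior at moderate risk $\delta$. The choice between pooled and arm-wise evidence also arises in demonstration experiments [12], and multi-armed tests by betting [20] likewise reject a global null without naming an arm. Under a fixed design, pooling detects signals that no single coordinate reveals [6].

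For adaptive designs, the known comparisons are asymptotic or specific to a model. In exponential families the two tasks have the same characteristic time [15, 4], and first-order rates as $\delta\to0$ are available for game trees [18] and general models [5]. That limit ignores the cost of locating a useful arm, which is where aggregation might help. At finite $\delta$, Castro [1] studies detection and support estimation for Gaussian signals, and [2, 13, 16] study the search for an atypical coin or sequence. For Gaussian search, Li and Cheung [17] obtain instance-dependent bounds that match up to polylogarithmic factors. We know of no earlier result that converts a given test into a search at constant cost.

Our main contribution is such a conversion, called *Ride* (Theorem 4). It applies to any test that rejects when a betting wealth reaches $1/\delta$, and it needs no assumption on the model. It occasionally repeats one of the test's successful bets on the same arm. Its threshold contains no union bound over arms, and its guarantee holds on all instances simultaneously, so it inherits whatever adaptivity the test has. Our second contribution concerns all tests. For sparse classes of instances, and for arms drawn from a reservoir, testing and searching both cost $\Theta(\ln(1/\delta)/G)$, where $G$ is a growth rate defined on a single arm (Theorem 7). Our third contribution is an example with an unbounded gap between the two tasks, which marks the limit of these results (Proposition 8).

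Section 2 describes the model and the class of betting tests. Section 3 gives the lower bound and a test that matches it by aggregating. Section 4 presents Ride, and Section 5 draws the consequences. Complete proofs are in the appendices.

## 2 Setup

There are finitely or countably many arms. Arm $a$ has an unknown *type* $\theta_a\in\Theta$ and a finite set $\mathcal I$ of *leaves*. A draw selects an arm $a$ and a leaf $i$, and returns an independent sample from a distribution $P_{\theta_a,i}$. Each arm has a known set $\mathcal N_a\subseteq\Theta$. The arm is *null* if $\theta_a\in\mathcal N_a$ and *low* otherwise. An *instance* is a vector $\boldsymbol\theta=(\theta_a)_a$.

In the lowest mean problem of [15], each arm has one leaf, its type is a mean in a one-parameter exponential family, and $\mathcal N_a=\{\mu\ge\gamma\}$. In a game tree with a minimizing root, an arm is the whole subtree below a move, and it is null when its minimax value is at least $\gamma$.

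All procedures may randomize and choose their draws adaptively.

- A *test of level $\delta$* accepts or rejects when it stops. It rejects with probability at most $\delta$ whenever all arms are null.
- A *$\delta$-safe search* names an arm when it stops. On every instance, it names a null arm with probability at most $\delta$.

A $\delta$-safe search gives a test of level $\delta$, by rejecting when it stops.

**Betting tests.** An *experiment* is a procedure that makes a bounded number $\sigma\ge1$ of draws from one arm. Its *transcript* lists the leaves chosen and the samples seen.

A *betting test of level $\delta$* starts with a possibly random wealth $M_0\ge0$, with $\mathbb E M_0\le1$. At step $t$, using the past, it either stops or chooses an arm $A_t$, an experiment, and a function $g_t\ge0$ of the transcript such that
$$\mathbb E_\theta[g_t]\le M_{t-1}\qquad\text{for all }\theta\in\mathcal N_{A_t}.$$
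It runs the experiment on $A_t$ and sets $M_t$ to the value of $g_t$. It may reject only when $M_t\ge1/\delta$. Its level is at most $\delta$ by Ville's inequality: a nonnegative supermartingale of initial mean at most $1$ ever reaches $x$ with probability at most $1/x$.

**Lemma 1.** *(a) If every $\mathcal N_a$ is a singleton, every test of level $\delta$ is a betting test of level $\delta$.*

*(b) In the lowest mean problem, any sampling rule combined with a stopping rule $\tau^\pi$ of [15, Section 5.1] is a betting test of level $\delta$. This includes the Box and Aggregate rules.*

Part (a) is the usual martingale representation of a sequential test; see [19]. Both parts are checked in Appendix A.

**Notation.** Throughout, $0<\delta\le1/4$ and $\ell=\ln(1/\delta)$, so that $\ell\ge2\ln2$. The total number of draws of a test is $\tau$.

## 3 Lower Bounds

The bound of this section holds for all tests, whether or not they bet.

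**Assumption.** In this section and in Theorem 7, all arms share a nonempty null set $\mathcal N$, and the $P_{\theta,i}$ have jointly measurable densities with respect to one probability measure $\rho$.

A *bet* is an experiment together with a payoff $f\in[0,1/\delta]$, a function of the transcript, such that $\mathbb E_\theta f\le1$ for all $\theta\in\mathcal N$. For a prior $\pi$ on $\Theta$, we write $\mathbb E_\pi$ for the expectation when the type of the arm is drawn from $\pi$. For a nonempty convex set $\mathcal K$ of priors, the *capped growth rate* is
$$G(\mathcal K,\delta)=\sup_{\text{bets}}\ \inf_{\pi\in\mathcal K}\ \frac{\mathbb E_\pi[\ln f]}{\mathbb E_\pi[\sigma]}\ \in[0,\ell].\tag{1}$$

We consider two scenarios.

- **Sparse.** There are $K<\infty$ arms. At least $m\ge1$ of them have their type in a given measurable set $\mathcal P$ of low types, and the others are arbitrary. Worst cases are taken over these instances, and $\mathcal K=\{\pi:\pi(\mathcal P)\ge m/K\}$.
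- **Reservoir.** There are infinitely many arms, with types drawn independently from some $\pi$ in a given convex set $\mathcal K$, possibly a singleton. Probabilities include the draw of the types, and worst cases are taken over $\pi\in\mathcal K$.

In either scenario, $T_{\rm test}$ is the infimum of the worst-case expected number of draws over tests of level $\delta$ whose worst-case rejection probability is at least $3/4$. Similarly, $T_{\rm search}$ is the infimum over $\delta$-safe searches. We use the convention $\ell/0=\infty$.

**Theorem 2.** *In both scenarios, $T_{\rm test}\ge c\,\ell/G(\mathcal K,\delta)$ with $c=2\cdot10^{-5}$.*

The proof is in Appendix B. It extends the duality between growth-optimal e-variables and least favorable priors [11] to adaptive experiments that pay for each draw.

To compare with [15], take the lowest mean problem and a single prior supported on means at least $\mu^*$, where $\mu^*<\gamma$. A change of measure gives $G\le d(\mu^*,\gamma)$, with $d$ the Kullback–Leibler divergence. Thus $\ell/G$ is at least the asymptotic complexity $\ell/d(\mu^*,\gamma)$. It can be much larger: the cap limits what one low arm can earn, while the denominator in (1) also counts the draws spent on null arms.

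### 3.1 A Matching Test That Aggregates

Suppose $G>0$, and fix a bet whose ratio in (1) is at least $G/2$ for all $\pi\in\mathcal K$.

> **Product:** Play this bet repeatedly, each time on a uniformly random arm (sparse scenario) or on a new arm (reservoir scenario). Reject when the product of the payoffs reaches $1/\delta$.

**Lemma 3.** *Product is a betting test of level $\delta$. In both scenarios it rejects almost surely, and its worst-case expected number of draws is at most $4\ell/G(\mathcal K,\delta)$.*

Product may reject without holding appreciable evidence against any one arm. The next section recovers such an arm.

## 4 Letting It Ride

Fix any betting test of level $\delta$. No assumption on the model is made in this section. We first keep half of the initial wealth in reserve and cap the result:
$$W_t=\min\Big\{\frac{1+M_t}{2},\ \frac1{2\delta}\Big\}.$$
As long as $W_{t-1}<1/(2\delta)$, define the *score* of a possible transcript $h$ of step $t$ by
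$$y_t(h)=\ln\frac{\min\{(1+g_t(h))/2,\ 1/(2\delta)\}}{W_{t-1}}.$$
The observed score is $\ln(W_t/W_{t-1})$, and
$$|y_t|\le\ell,\qquad \mathbb E_\theta[e^{y_t}]\le1\quad\text{for all }\theta\in\mathcal N_{A_t}.\tag{2}$$

> **Ride:** In round $j=1,2,\dots$, set $b_j=\ln(1+3j(j+1)/\delta)$ and start a fresh run of the test. As long as the test has not stopped and $W_{t-1}<1/(2\delta)$:
>
> 1. Perform step $t$ of the test, with transcript $h$. Set $S=U+y_t(h)$, where $U$ is a fresh uniform variable on $(-\ell,0]$.
> 2. While $0<S\le b_j$, repeat the same experiment on $A_t$ with fresh samples, and add its score $y_t$ to $S$.
> 3. If $S>b_j$, stop and name $A_t$.

The samples taken in item 2 are not shown to the test.

**Theorem 4.** *For every betting test of level $\delta$, Ride is a $(\delta/2)$-safe search. On every instance $\boldsymbol\theta$ where the test rejects with probability at least $p>\ln2/\ell$, the number of draws $\tau'$ of Ride satisfies*
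$$\mathbb E_{\boldsymbol\theta}[\tau']\le C(\delta,p)\,\mathbb E_{\boldsymbol\theta}[\tau],\qquad C(\delta,p)=\frac1q\left(2+\frac{\ln\big(3(1/q+1/2)^2\big)}{\ell}\right),\quad q=\frac12\Big(p-\frac{\ln2}{\ell}\Big).$$
*In particular, $C(\delta,3/4)<48$ for all $\delta\le1/4$, $C(0.05,0.95)<9$, and $C(\delta,1-\delta)\to4$ as $\delta\to0$.*

Abandoning an arm when a random walk falls below zero is the CUSUM idea, used for search with known distributions in [16, 2]. Here the law of the score is unknown and changes from one step of the test to the next. The uniform starting point $U$ is what gives bounds valid for every such law.

**Lemma 5.** *Let $y,y_1,y_2,\dots$ be i.i.d. in $[-\ell,\ell]$, let $U$ be independent and uniform on $(-\ell,0]$, and let $b>0$. Put $S_n=U+y_1+\dots+y_n$ and $N=\inf\{n\ge1:S_n\notin(0,b]\}$. Then*

1. $\mathbb E N\le1+b/\ell$;
2. $\mathbb P(S_N>b)\ge\mathbb E[y]/\ell$;
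3. *if $\mathbb E[e^y]\le1$, then* $\displaystyle\mathbb P(S_N>b)\le\frac{-\mathbb E[y]}{\ell\,(e^b-1)}$.

**Proof sketch of Theorem 4.** By the first bound, the rides multiply the cost of a run by about two. By the second, each unit of expected log-wealth gained by the test produces a winning ride with probability at least $1/\ell$. The test must gain about $\ell$ units to reject, so a round succeeds with constant probability.

By the third bound, false wins are controlled by the expected losses on null arms. Since $W_t\ge1/2$, these losses exceed the gains on low arms by at most $\ln2$. Those gains total at most $\ell$ before the first win, by the second bound again. This accounting replaces the union bound over arms. The details are in Appendices C and D.

## 5 Testing versus Searching

### 5.1 Instance by Instance

**Corollary 6.** *(a) If every $\mathcal N_a$ is a singleton, the conclusion of Theorem 4 holds for every test of level $\delta$.*

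*(b) In the lowest mean problem, take a betting test of level $\delta$ that, whenever $\min_a\mu_a\ne\gamma$, stops almost surely and is correct with probability at least $1-\delta$. Then there is an algorithm that either names an arm as low or declares that there is none, with the following guarantee. On every such instance it is correct with probability at least $1-\delta$, and it makes at most $96\,\mathbb E[\tau]$ draws on average.*

By (a), for simple nulls the two tasks have the same complexity up to a factor $48$ on any set of alternatives where power $3/4$ is required. This holds whether the cost is maximized over that set or averaged, for instance over permutations of the arms. By (b), the sample complexity of the Aggregate rule under any sampling rule for which it stops is matched, up to a constant, by an algorithm that exhibits a low arm.

### 5.2 The Complexity at Every Confidence Level

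**Theorem 7.** *Under the assumption of Section 3, in both scenarios and for all $\delta\le1/4$,*
$$c\,\frac{\ln(1/\delta)}{G(\mathcal K,\delta)}\ \le\ T_{\rm test}\ \le\ T_{\rm search}\ \le\ 192\,\frac{\ln(1/\delta)}{G(\mathcal K,\delta)}.$$

*Proof.* The first inequality is Theorem 2. For the second, a $\delta$-safe search of finite expected cost gives a test of level $\delta$ that rejects almost surely. For the third, apply Theorem 4 to Product and use Lemma 3. In the reservoir scenario, Product rejects almost surely on almost every instance, so the bound of Theorem 4 can be integrated over the types. ∎

No convexity or parametric structure is required of $\mathcal N$ or $\mathcal P$. In particular, the arms may be subtrees of any depth. In these scenarios, deciding that a winning move exists then costs as much as naming one, with constants independent of the depth.

### 5.3 A Limit to the Equivalence

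Theorem 4 treats every instance but only betting tests. Theorem 7 treats every test but only the two scenarios. No general theorem can do both.

**Proposition 8.** *For every $k\ge1$ there are a finite two-arm model, a set $\mathcal D$ of instances, and a test of level $\delta$ with the following properties. The test makes two draws and always rejects on $\mathcal D$. Every $\delta$-safe search makes at least $k/2$ draws on average on some instance of $\mathcal D$.*

In the example, given in Appendix E, the two arms share a hidden parameter. Their agreement is cheap to check, and it shows that one of them is low without showing which.

## 6 Discussion

For betting tests, the ability to resample an arm removes all but a constant factor of the benefit of aggregation. This is consistent with the experiments of [15], which compare stopping rules under a fixed sampling rule, whereas Ride changes the sampling. For sparse classes and reservoirs, the complexity at moderate confidence keeps the form $\ln(1/\delta)$ divided by a rate, once the Kullback–Leibler rate is replaced by (1).

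Several questions remain. Formula (1) is variational and has to be evaluated model by model. The best constant in Theorem 4 is unknown. We have not determined whether a gap like that of Proposition 8 can occur for non-betting tests in one-parameter exponential families. Finally, our results name a winning move at the root of a tree. The cost of extracting an entire winning strategy from aggregated evidence is open.

## A Examples of Betting Tests (Lemma 1)

(a) Put all the randomization of the test in an initial seed, and let each experiment be one draw. For every seed and history, let $M$ be $1/\delta$ times the probability that the test rejects when continued from that history with null arms. Then $\mathbb EM_0\le1$. The null average of $M$ over the next sample equals its current value, and $M=1/\delta$ on rejection.

(b) Let $N_a(t)$ be the number of samples of arm $a$ and $\Sigma_a(t)$ their sum. Let $\phi_\mu(\lambda)=\ln\mathbb E_\mu e^{\lambda X}$. For $\lambda\le0$ and $\mu\ge\gamma$ we have $\phi_\mu(\lambda)\le\phi_\gamma(\lambda)$. Hence, for any set $\mathcal S$ of arms,
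$$\exp\Big(\sum_{a\in\mathcal S}\big[\lambda\Sigma_a(t)-N_a(t)\phi_\gamma(\lambda)\big]\Big)$$
is a valid wealth process, and so is any probability mixture of these processes.

Apply the construction of [15, Appendix F] with all means set to $\gamma$. For each $\mathcal S$, it gives such a mixture $M^{\mathcal S}$ with the pathwise property that $M^{\mathcal S}_t\ge1/(\delta\pi(\mathcal S))$ whenever $\mathcal S$ triggers the stopping rule at time $t$. Here $\pi(\mathcal S)$ is the weight that the rule gives to $\mathcal S$. Take $M_t=\sum_{\mathcal S}\pi(\mathcal S)M_t^{\mathcal S}$. ∎

## B Proofs for the Lower Bound and the Matching Test

Write $G=G(\mathcal K,\delta)$.

### B.1 A Least Favorable Pair of Priors

We use the minimax theorem of [8] in the following form. Let $X$ be a compact convex subset of a Hausdorff topological vector space and let $Y$ be convex. If $\Psi:X\times Y\to\mathbb R$ is concave and upper semicontinuous in $x$ and convex in $y$, then $\inf_y\max_x\Psi=\max_x\inf_y\Psi$.

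**Lemma 9.** *Fix an integer $T\ge1$ and $G'>G$. There are $\pi\in\mathcal K$ and a finitely supported prior $\pi_0$ on $\mathcal N$ with the following property. For every experiment with $\sigma\le T$ and every function $f$ of its transcript with values in $[1/2,1/(2\delta)]$,*
$$\mathbb E_{\pi_0}f\le1\quad\Longrightarrow\quad\mathbb E_\pi\ln f\le G'\,\mathbb E_\pi\sigma.$$

*Proof.* Let $Y$ be the convex set of pairs $(\pi,\pi_0)$, and put
$$\Psi=\mathbb E_\pi[\ln f-G\sigma]+1-\mathbb E_{\pi_0}f.$$
Fix an experiment and $f$, and let $\kappa=\sup_{\theta\in\mathcal N}\mathbb E_\theta f\ge1/2$. Then $f/\kappa\le1/\delta$ is the payoff of a bet. By (1) and $\sigma\le T$, we have $\inf_\pi\mathbb E_\pi[\ln(f/\kappa)-G\sigma]\le0$. Hence
$$\inf_Y\Psi\le\ln\kappa+1-\kappa\le0.$$

To exchange the two optimizations, we parametrize experiments linearly. Equip the transcripts of length at most $T$ with the finite measure built from $\rho$ and the counting measure on $\mathcal I$. Suppose the experiment is fed the samples of a transcript $h$. Let $s(h)$ be the probability that it chooses the leaves of $h$ and then stops. Let $r(h,i)$ be the probability that it chooses those leaves and then leaf $i$. These functions take values in $[0,1]$, $r$ vanishes at length $T$, and
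$$\sum_ir(\varnothing,i)=1,\qquad r(h,i)=s(h')+\sum_{i'}r(h',i')\quad\text{for }h'=(h,i,x).$$
Conversely, any almost-everywhere solution defines an experiment: at $h$, stop or choose leaf $i$ with probabilities proportional to $s(h)$ and $r(h,i)$.

Put $u=sf$, so that $s/2\le u\le s/(2\delta)$. The set $X$ of triples $(r,s,u)$ is convex, bounded and closed in $L^2$, hence weakly compact.

Let $p_\pi(h)$ be the $\pi$-average of the product of the sample densities along $h$, and let $|h|$ be the length of $h$. Then
$$\Psi=\int p_\pi\,\big(s\ln(u/s)-G|h|s\big)+1-\int p_{\pi_0}\,u .$$
The function $s\ln(u/s)$, set to $0$ at $s=0$, is concave, continuous and bounded on the allowed region. So $\Psi$ is concave on $X$ and, by dominated convergence, continuous in the $L^2$ norm. It is therefore weakly upper semicontinuous. It is affine on $Y$.

The minimax theorem gives a pair $(\pi,\pi_0)$ with $\max_X\Psi\le G'-G$. Since $\sigma\ge1$, the claim follows. ∎

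### B.2 Tests with a Fixed Budget

**Proposition 10.** *Let $\ell\ge16$. Suppose that a test of level $\delta$ makes at most $T$ draws. Suppose also that, for every $\pi\in\mathcal K$, it rejects with probability at least $1/3$ when the types are i.i.d. from $\pi$. Then $TG\ge\ell/32$.*

*Proof.* Fix $G'>G$ and take $\pi,\pi_0$ from Lemma 9. Let $\mathbb P$ and $\mathbb P_0$ be the laws of the run when the types are i.i.d. from $\pi$ and from $\pi_0$. Then $\mathbb P_0(\text{reject})\le\delta$.

Let $h_a(t)$ be the transcript of arm $a$ after $t$ draws in total, and put
$$\Lambda_a(t)=\frac{p_\pi(h_a(t))}{p_{\pi_0}(h_a(t))},\qquad\Lambda(t)=\prod_a\Lambda_a(t).$$
The types are independent, so $\Lambda$ is the likelihood ratio of $\mathbb P$ to $\mathbb P_0$, possibly infinite. Thus $1/\Lambda$ is a nonnegative $\mathbb P$-supermartingale. By Ville's inequality, $\xi=\min_{0\le t\le\tau}\ln\Lambda(t)\le0$ satisfies $\mathbb E\xi\ge-1$. A change of measure also gives
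$$\mathbb P\big(\text{reject},\ \Lambda(\tau)<\delta^{-1/2}\big)\le\sqrt\delta.\tag{3}$$

Let $B=1/\delta-1$. Let $\zeta$ be the first time at which the test stops or some $\Lambda_a$ reaches $B$. Define
$$f_a=\frac{1+\min\{\Lambda_a(\zeta),B\}}2\in\Big[\frac12,\frac1{2\delta}\Big],\qquad F=\sum_a\ln f_a .$$
Arms not drawn by time $\zeta$ have $f_a=1$.

*Upper bound on $\mathbb EF$.* Fix an arm $a$. Regard the seed of the test, and the types and samples of the other arms under $\mathbb P$, as internal randomization. Whether $a$ is drawn by time $\zeta$ depends on this randomization alone. Conditionally on that event, the run up to $\zeta$ is an experiment on arm $a$ with $\sigma\le T$.

In this experiment, $\mathbb E_{\pi_0}\Lambda_a(\zeta)\le\int s\,p_\pi=1$, so $\mathbb E_{\pi_0}f_a\le1$. By Lemma 9, $\mathbb E\ln f_a$ is at most $G'$ times the expected number of draws of $a$. Summing over arms gives $\mathbb EF\le G'T$.

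*Lower bound on $\mathbb EF$.* We use $(1+x)/2\ge\sqrt x$. If no ratio reaches $B$, then $\zeta=\tau$ and
$$F\ge\tfrac12\ln\Lambda(\tau)\ge\xi/2 .$$
If $\Lambda_a$ reaches $B$ at time $\zeta$, then $\ln f_a=\ell-\ln2$, while $\frac12\ln\Lambda_a(\zeta-1)\le\ell/2$. The other ratios do not change at that time, so
$$F\ge\tfrac12\ln\Lambda(\zeta-1)+\ell/2-\ln2\ge\xi/2+\ell/4 .$$
Thus $F\ge\xi/2$ always. Moreover, $F\ge\xi/2+\ell/4$ whenever the test rejects with $\Lambda(\tau)\ge\delta^{-1/2}$. By (3),
$$\mathbb EF\ge-\frac12+\frac\ell4\Big(\frac13-\sqrt\delta\Big)\ge-\frac12+\frac{\ell}{16}\ge\frac\ell{32}.$$
Let $G'$ decrease to $G$. ∎

### B.3 Proof of Theorem 2

Take a test of level $\delta$ with worst-case rejection probability at least $3/4$ and worst-case expected cost $A<\infty$. Run it $121$ times independently and take the majority decision. In the reservoir scenario, use disjoint infinite sets of arms for the runs.

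For $\delta\le1/4$ we have $4\delta(1-\delta)\le\delta^{1/5}$. By the Chernoff bound, the new level is at most $(4\delta(1-\delta))^{121/2}\le\delta^{12}$. The worst-case rejection probability is still at least $3/4$.

Now accept whenever the procedure would exceed $T=\lfloor12\cdot121A\rfloor$ draws. By Markov's inequality, the worst-case rejection probability remains at least $2/3$.

In the sparse scenario, draw the $K$ types i.i.d. from any $\pi\in\mathcal K$. A binomial variable with integer mean $m$ has median $m$ [14]. Hence at least $m$ types lie in $\mathcal P$ with probability at least $1/2$, and the test rejects with probability at least $1/3$.

Since $12\ell\ge16$, Proposition 10 applies at level $\delta^{12}$ in both scenarios. It gives $T\,G(\mathcal K,\delta^{12})\ge12\ell/32$.

If $f\le\delta^{-12}$ is a valid payoff, so is $f^{1/12}\le1/\delta$, by Jensen's inequality. Thus $G(\mathcal K,\delta^{12})\le12\,G(\mathcal K,\delta)$. We conclude that $A\,G(\mathcal K,\delta)\ge\ell/(32\cdot1452)\ge c\,\ell$. ∎

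### B.4 Proof of Lemma 3

The product of the payoffs is a valid wealth process. In the sparse scenario, let $\pi\in\mathcal K$ be the empirical distribution of the types. In both scenarios, the successive pairs $(\ln f,\sigma)$ are i.i.d., with $\mathbb E_\pi\ln f\ge(G/2)\mathbb E_\pi\sigma>0$.

Let $n$ be the number of bets played. The log-wealth never exceeds $2\ell$. Wald's identity [10] at $\min\{n,k\}$, followed by $k\to\infty$, gives $\mathbb E[n]\,\mathbb E_\pi\ln f\le2\ell$. So the test stops, and hence rejects, almost surely. Finally, $\mathbb E\tau=\mathbb E[n]\,\mathbb E_\pi\sigma\le4\ell/G$. ∎

## C Proof of the Random Walk Bounds (Lemma 5)

The first part uses time reversal of random walks [9, Chapter XII]. The third uses the argument behind Dubins' upcrossing inequality [7].

Let $Z_0=0$ and $Z_n=y_1+\dots+y_n$. A walk started at $u\le-\ell$ is nonpositive after one step. The integrals over the starting point below can therefore be taken over all $u\le0$.

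**Part 1.** For $n\ge1$,
$$\ell\,\mathbb P(N>n)=\int_{-\infty}^0\mathbb P\big(u+Z_1,\dots,u+Z_n\in(0,b]\big)\,du.$$
Substitute $v=u+Z_n$ inside the expectation, and reverse the order of $y_1,\dots,y_n$. The right-hand side becomes
$$\int_0^b\mathbb P\big(v-Z_1,\dots,v-Z_{n-1}\in(0,b],\ v-Z_n\le0\big)\,dv.$$
For fixed $v$, these events are disjoint as $n$ varies. Summing over $n\ge1$ gives $\ell(\mathbb EN-1)\le b$.

**An upcrossing identity.** Write $w=\mathbb P(S_N>b)$. Say that an upcrossing at level $x$ *starts at $k$* if $Z_k\le x$ and the first later value of $Z$ outside $(x,x+b]$ exceeds $x+b$. Let $V_n(x)$ count the upcrossings at level $x$ that start at some $k\in\{0,\dots,n-1\}$.

For each $k$, condition on $Z_k$ and substitute $u=Z_k-x$. The integral over $x$ of the probability that an upcrossing starts at $k$ is then $\ell w$. Hence
$$\int_{\mathbb R}\mathbb E V_n(x)\,dx=n\ell w.\tag{4}$$

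**Part 2.** If $0\le x<Z_n-b$, then $V_n(x)\ge1$. Indeed, an upcrossing starts at the last visit to $(-\infty,x]$ before the first passage above $x+b$. So (4) gives $n\ell w\ge n\mathbb E[y]-b$. Divide by $n$ and let $n\to\infty$.

**Part 3.** Here $e^{Z_n}$ is a supermartingale, and $\mathbb E[y]\le0$ by Jensen's inequality. By Ville's inequality, from a position $z\le x$ the walk ever exceeds $x+b$ with probability at most $e^{z-x-b}$.

Distinct upcrossings at one level occupy disjoint time intervals. The strong Markov property therefore gives, for $i\ge1$,
$$\mathbb P(V_n(x)\ge i)\le\begin{cases}e^{-ib}\,e^{-x}&x\ge0,\\ e^{-ib}\,\mathbb P(\min_{k<n}Z_k\le x)&x<0.\end{cases}$$
Sum over $i$, integrate over $x$ and use (4):
$$n\ell w\le\frac{1+\mathbb E[-\min_{k<n}Z_k]}{e^b-1}.$$
By Doob's $L^2$ inequality,
$$\mathbb E\Big[-\min_{k<n}Z_k\Big]\le-n\mathbb E[y]+\mathbb E\max_{k\le n}\big|Z_k-k\mathbb E[y]\big|\le-n\mathbb E[y]+2\ell\sqrt n.$$
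Divide by $n$ and let $n\to\infty$. ∎

## D Analysis of Ride (Proof of Theorem 4)

Fix an instance and a round $j$, and write $b=b_j$. Let $n\le\infty$ be the number of steps of the test performed in this round. Let $\mathcal G_t$ contain the seed of the test and everything observed up to the end of the $t$-th ride. For $t\le n$, let $I_t$ indicate that this ride ends above $b$. Let $D_t$ be the mean of the score $y_t$ under the true type of $A_t$.

Conditionally on $\mathcal G_{t-1}$, on the event $\{t\le n\}$, the ride is the walk of Lemma 5. Its first increment is the score observed by the test. By (2) and Lemma 5,
$$D_t\le\ell\,\mathbb E[I_t\mid\mathcal G_{t-1}]\qquad\text{always,}\tag{5}$$
$$\mathbb E[I_t\mid\mathcal G_{t-1}]\le\frac{-D_t}{\ell(e^b-1)}\qquad\text{if }A_t\text{ is null.}\tag{6}$$
The round ends at the first win, so $\sum_{t\le n}I_t\le1$.

The observed scores telescope, and $\mathbb E\ln W_0\le\ln\mathbb EW_0\le0$. Hence, for every integer $k$, with $n_k=\min\{n,k\}$,
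$$\mathbb E\sum_{t\le n_k}D_t=\mathbb E[\ln W_{n_k}-\ln W_0]\ge\mathbb E\ln W_{n_k}\ge-\ln2.\tag{7}$$

**Safety.** By (5), the steps on low arms contribute at most $\ell$ to the left-hand side of (7). Therefore
$$\mathbb E\sum_{t\le n_k:\ A_t\text{ null}}(-D_t)\le\ell+\ln2\le\frac{3\ell}2 .$$
Apply (6) and let $k\to\infty$. Round $j$ names a null arm with probability at most
$$\frac{3}{2(e^{b_j}-1)}=\frac{\delta}{2j(j+1)} .$$
These bounds sum to $\delta/2$. This argument does not require the test to be powerful, or even to stop.

**Success of a round.** We may now assume $\mathbb E\tau<\infty$, so that $n<\infty$ almost surely. Let $q_j$ be the probability that the round names an arm. By (5), (7) and bounded convergence,
$$\ell q_j\ge\mathbb E\ln W_n .$$
For the analysis, continue the test to its end after the round is over. The test never sees the samples of the rides, so it rejects with probability at least $p$.

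If it rejects and the round names no arm, then $W_n=1/(2\delta)$. This event has probability at least $p-q_j$, and $W_n\ge1/2$ always. Thus
$$\ell q_j\ge-\ln2+\ell(p-q_j),$$
which gives $q_j\ge q$.

**Cost.** By Wald's identity and Part 1 of Lemma 5, the conditional expected cost of a step together with its ride is at most $1+b_j/\ell$ times that of the step alone. So round $j$ makes at most $(1+b_j/\ell)\,\mathbb E\tau$ draws on average.

The rounds are independent, and $b_j\le\ell+\ln(3(j+1/2)^2)$. Hence
$$\mathbb E\tau'\le\frac{\mathbb E\tau}{q}\sum_{j\ge1}q(1-q)^{j-1}\left(2+\frac{\ln(3(j+1/2)^2)}{\ell}\right)\le C(\delta,p)\,\mathbb E\tau.$$
The last step is Jensen's inequality for a geometric variable of mean $1/q$.

For $p=3/4$ we have $q\ge1/8$, so $C\le8(2+\ln(216.75)/\ln4)<48$. The other two values follow by substitution. ∎

## E Proofs for Section 5

### E.1 Proof of Corollary 6

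Part (a) follows from Lemma 1(a) and Theorem 4.

For (b), alternate single draws between Ride, which goes first, and a sequence of independent repetitions of the test. Stop if Ride names an arm. Also stop, declaring that no arm is low, if the number of acceptances among the repetitions exceeds the number of rejections by two.

Suppose that $\min_a\mu_a<\gamma$. By the gambler's ruin formula, the declaration is ever made with probability at most $(\delta/(1-\delta))^2\le\delta/2$. Ride errs with probability at most $\delta/2$. The expected cost is at most $2\cdot48\,\mathbb E\tau$.

Suppose that $\min_a\mu_a>\gamma$. Then only Ride can err. The expected number of repetitions needed is at most $2/(1-2\delta)\le4$. By Wald's identity, the expected cost is at most $8\,\mathbb E\tau$. ∎

### E.2 Proof of Proposition 8

The construction combines polynomial identity testing with Shamir's secret sharing [3]. Let $\mathbb F$ be a finite field with $|\mathbb F|\ge k/\delta$. The leaves are the elements of $\mathbb F$. A type is a polynomial of degree at most $k$, and drawing a leaf returns the value of the polynomial there.

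Arm 1 is null when its coefficient of $x^k$ is zero. Arm 2 is null when its coefficient of $x^k$ is nonzero. Let $\mathcal D$ be the set of instances in which the two polynomials are equal.

The test draws the same uniformly random leaf from both arms, and rejects if the values agree. It always rejects on $\mathcal D$. If both arms are null, their polynomials differ and agree on at most $k$ leaves. So the level is at most $\delta$.

Now draw the common polynomial at random. Its coefficient $\beta$ of $x^k$ is uniform on $\{0,1\}$, and its other $k$ coefficients are independent and uniform on $\mathbb F$. Exactly one arm is null, and $\beta$ determines which.

Given $\beta$, the values at any $k$ distinct leaves are independent and uniform. Hence the first $k$ draws of any procedure are independent of $\beta$. A search that stops within $k$ draws therefore names the null arm with conditional probability $1/2$.

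For a $\delta$-safe search, this forces $\mathbb P(\tau'\le k)\le2\delta\le1/2$. So its expected cost is at least $k/2$ under this prior, and hence on some instance of $\mathcal D$. ∎
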